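# Stuck Covers: a conditional dichotomy for abductive-inductive learning over finite theories

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid learner uses abduction to turn observations into facts about hidden predicates, and induction to generalise those facts. This paper asks which background theories allow hidden predicates to be learnt in polynomial time whenever they could be learnt from direct examples.

The theory is fixed and finite, the individuals in an example are independent given their hidden labels, and each admissible combination of labels has at least inverse-polynomial probability. The answer is given by a finite combinatorial object called a *stuck cover*. If the theory has no non-trivial stuck cover, then an abductive-inductive cycle recovers the hidden predicates, up to symmetries of the theory, from arbitrary polynomial-time PAC learners for them. If it has one, and indistinguishability obfuscation and injective one-way functions exist, then there are efficiently learnable predicates that no polynomial-time algorithm recovers.

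In this setting a learnable digit classifier can always be learnt from sums of digits. Under the cryptographic assumptions it cannot always be learnt from products, although products also determine it statistically.

## 1 Introduction

Progol5 [MB00] can learn predicates that never appear in its examples. Ray [Ray02] analysed it as a learning cycle, in which abduction proposes facts about the hidden predicates and induction generalises them, and he designed more complete instances of that cycle. The same architecture now underlies abductive learning [DXYZ19], where the inductive component is a general classifier.

The architecture promises modularity: given a good learner for the hidden predicates, the background theory should supply its training data. Logical completeness does not deliver this, because it only says that some sequence of abductive choices leads to the right hypothesis. There may be exponentially many such sequences. Two questions therefore arise. For which theories can the cycle be made efficient with *every* efficient learner? And where it cannot, might some quite different algorithm succeed?

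This paper answers both for fixed finite theories, with conditionally independent individuals and a lower bound on the probability of each admissible combination of labels. A particular cycle runs in polynomial time until it reaches a configuration called a stuck cover. Assuming indistinguishability obfuscation and injective one-way functions, every stuck cover is also an obstacle to all polynomial-time algorithms, for suitable learnable predicates. Under these assumptions the cycle is thus complete in a computational sense: it handles every theory that can be handled for all learnable predicates.

Section 2 fixes the model and reviews earlier work. Section 3 introduces stuck covers, states the dichotomy and applies it to standard tasks. Section 4 presents the cycle and proves the positive half. Section 5 proves the negative half.

## 2 Background

This section formalises the problem of learning hidden predicates through a background theory. It then reviews what is known about the problem, and states the cryptographic tools needed later.

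### 2.1 Learning through a Theory

There are finitely many **hidden predicates** $p$. Each takes one of finitely many values on every individual: two for an ordinary predicate, ten for a digit. A **label** $a$ assigns a value $p(a)$ to each hidden predicate.

**Definition (Theory).** A **theory** is a triple $B=\langle Z,R,\sigma\rangle$, where $Z$ is a set of $q$ labels, $R\subseteq Z^k$, and $\sigma$ is a function on $R$ whose values are called **observations**. Every label in $Z$ occurs in some tuple of $R$. A **symmetry** is a permutation $\theta$ of $Z$ such that $\theta(z)\in R$ and $\sigma(\theta(z))=\sigma(z)$ for all $z\in R$, with $\theta$ applied to each entry.

A function-free logic program with unary hidden predicates yields such a triple when it is grounded on the $k$ individuals of an example. The set $R$ consists of the label tuples that satisfy the integrity constraints, and $\sigma(z)$ records which observable atoms follow from $z$. Throughout, $B$ is fixed.

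**Definition (Source).** Individuals are strings in $\{0,1\}^n$. A **target** consists of a function $c_p$ on individuals for each hidden predicate $p$, and so gives each individual a label. A **source** for the target consists of a **prior** $\pi$ on $R$ with $\pi(z)\ge\kappa>0$ for all $z\in R$, and a distribution $D_a$ on individuals with label $a$, for each $a\in Z$. An **example** is made by drawing $z$ from $\pi$, drawing each $x_i$ independently from $D_{z_i}$, and revealing
$$\langle x_1,\dots,x_k,\sigma(z)\rangle .$$

**Definition (Learnable Class).** A class $C_p$ of functions with polynomial-size circuits is **learnable** if it is PAC learnable in polynomial time [Val84]. That is, some algorithm $A_p$, given $\eta>0$ and pairs $\langle x,c_p(x)\rangle$ for any $c_p\in C_p$ and any distribution on $x$, runs in time polynomial in $n$ and $1/\eta$, and with probability at least $1/2$ returns a circuit of error at most $\eta$.

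**Definition (Recovery and Prediction).** An algorithm receives $\varepsilon,\delta,\kappa$ and examples from an unknown source, for an unknown target with $c_p\in C_p$. With probability at least $1-\delta$ it must return a circuit of the following kind.

- **Recovery:** a map $h$ from individuals to $Z$ such that, for some symmetry $\theta$, $D_a(h=\theta(a))\ge1-\varepsilon$ for every $a\in Z$.
- **Prediction:** a map that computes the observation of a fresh example from $x_1,\dots,x_k$ with error at most $\varepsilon$.

The theory **supports** one of these tasks if, for every choice of learnable classes, some algorithm solves it in time polynomial in $n$, $1/\varepsilon$, $1/\delta$ and $1/\kappa$. The algorithm may depend on the classes in any way.

### 2.2 Earlier Work

The cycle of abduction and induction is discussed in [FK00] and developed into proof procedures in [Ray02, RBR03]. That work concerns which hypotheses can be derived.

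Recent work concerns statistical learnability. Wang, Tsamoura and Roth [WTR23] show that fitting the observations recovers the labels when $a\mapsto\sigma(a,\dots,a)$ is injective. Tao et al. [THDJ24] give a rank criterion on the knowledge base. He and Li [HL25] characterise learnability, for a restricted hypothesis space and a prior bounded below, by uniqueness of the solution to a constraint problem. They classify both digit addition and digit multiplication as learnable. Gao and Jiang [GJ26] show that identifiability need not make abductive training converge to the right answer. None of these results says when an efficient supervised learner yields an efficient learner from observations.

The closest computational result is due to Blum and Kalai [BK98]. They treat multiple-instance learning, where $\sigma$ is the disjunction of the labels of independent individuals, and solve it for every class that is learnable with one-sided random noise. Kearns, Li and Valiant [KLV94] compose learners for two predicates of one individual, provided one learner needs examples of only one sign. Both results ask more of the learner than PAC learnability. The present paper asks nothing more of the learner, and classifies the theories instead.

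### 2.3 Cryptographic Tools

Let $\lambda$ be a security parameter. Two distributions are **indistinguishable** if every family of polynomial-size circuits has negligible advantage in telling them apart.

**Assumption 2.1.** The following exist, with security against polynomial-size circuits.

1. An injective one-way function $f$.
2. An **indistinguishability obfuscator** $\mathcal O$ [BGI+12]. This is a randomised polynomial-time map from circuits to equivalent circuits, such that the obfuscations of any two equivalent circuits of the same polynomial size are indistinguishable.

Obfuscation has been constructed from well-studied assumptions [JLS21]. Two standard consequences of item 1 will be used.

- **Hard-core bits** [GL89]. For uniform $s,r\in\{0,1\}^\lambda$, the triples $\langle f(s),r,r\cdot s\rangle$ and $\langle f(s),r,1+r\cdot s\rangle$ are indistinguishable, with arithmetic modulo 2.
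- **Puncturable pseudorandom functions** (see [SW14]). For any polynomial input and output lengths there is an efficient keyed function whose key can be *punctured* at a set $S$ of two inputs fixed in advance. The punctured key computes the function outside $S$. Given that key, the values on $S$ are indistinguishable from independent uniform strings.

## 3 Stuck Covers

This section motivates and defines stuck covers, and states the main theorem. The theorem is then illustrated on standard tasks and related to statistical identifiability.

### 3.1 Motivation

A PAC learner promises nothing if some of its training labels are wrong. It also promises nothing about individuals unlike those it was trained on. A cycle that works with every learner must respect both limits.

**Example 3.1 (Addition).** Let there be one hidden predicate with values $0,1,2$, and let $\sigma(z_1,z_2)=z_1+z_2$. The sums 0 and 4 each have a unique explanation, so abduction supplies correct examples of 0 and of 2. No sum identifies an individual as a 1.

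It is tempting to train a classifier $g$ on the zeros and twos, and use it to pick out the 0 in a pair with sum 1. This can fail, since $g$ may call every 1 a 0.

However, $g$ does divide the individuals into two cells. Apart from rare errors, the first contains only labels in $\{0,1\}$ and the second only labels in $\{1,2\}$. If both individuals of an example lie in the first cell, then the sum 2 has the unique explanation $(1,1)$. So abduction now supplies examples of both labels in that cell, and the cell can be divided again. The second cell is treated likewise.

The state of this process is a family of label sets, one for each cell. Progress is possible whenever abduction certifies two different values within one cell.

### 3.2 The Dichotomy

**Definition (Cover).** A **cover** is a family $\mathcal F$ of non-empty subsets of $Z$ whose union is $Z$. It is **trivial** if all its members are singletons. A **box** is a tuple $\mathbf F=(F_1,\dots,F_k)$ of members of $\mathcal F$. The **explanations** of an observation $y$ in this box are
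$$\mathit{Expl}(y,\mathbf F)=\{z\in R\cap(F_1\times\dots\times F_k)\mid\sigma(z)=y\}.$$
The cover is **decisive** if in each box at most one observation has an explanation.

**Definition (Stuck Cover).** A value $v$ of $p$ is **certain** in $F\in\mathcal F$ if there are an observation $y$, a box $\mathbf F$ and a position $i$ with $F_i=F$, such that $\mathit{Expl}(y,\mathbf F)$ is non-empty and all its members satisfy $p(z_i)=v$. The cover is **stuck** if every hidden predicate has at most one certain value in every $F\in\mathcal F$.

**Theorem 3.2 (Dichotomy).** *Let $B$ be a theory, in the model of section 2.1.*

1. *If every stuck cover is trivial, then $B$ supports recovery. If every stuck cover is decisive, then $B$ supports prediction. In both cases the learners $A_p$ are used only as black boxes.*
2. *Under Assumption 2.1, both converses hold. The failure occurs for any fixed prior of full support, for constant $\varepsilon$ and $\delta$, and for classes that can be learnt online in polynomial time with polynomially many mistakes.*

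**Remark.** Removing sets from a cover cannot make a value certain. It is therefore enough to examine covers with at most $q+k$ members.

**Remark.** Part 2 needs some hardness assumption. If $\mathrm P=\mathrm{NP}$, then small circuits consistent with a sample can always be found, and every theory supports prediction.

**Example 3.3 (Standard Tasks).** In each row below there is one hidden predicate and $R=Z^k$.

| Observation | Non-trivial stuck cover |
|---|---|
| sum of $k$ digits | none |
| number of individuals with each label | none |
| product of two digits from $1,\dots,9$ | none |
| product of two digits from $0,\dots,9$ | $\{0,1\},\{0,2\},\dots,\{0,9\}$ |
| disjunction of $k\ge2$ bits | $\{Z\}$ |
| sum of two residues modulo $q\ge2$ | $\{Z\}$ |

For the first three rows, let $F$ have at least two members. In the box $(F,\dots,F)$, the constant tuples of $\min F$ and of $\max F$ are the only explanations of their observations. So two values are certain in $F$.

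In the fourth row, consider the box $(\{0,a\},\{0,b\})$. The product $ab$ certifies $a$ and $b$. The product 0 has explanations $(0,0)$, $(0,b)$ and $(a,0)$, and certifies nothing. For disjunction only the value 0 is certain, and for modular sums no value is. None of the three covers is decisive.

Under Assumption 2.1, therefore, PAC learnability does not imply multiple-instance learnability, even with two independent individuals per example. The noise tolerance required in [BK98] cannot simply be dropped.

**Remark.** The boundary differs from the one between Progol5 and Nimble. In the Fast Food example of [Ray02], a meal at a restaurant with the offer is equivalent to a single hidden fact. This defeats Progol5, but gives no non-trivial stuck cover. The road tax example that motivates Nimble2 observes the conjunction of two hidden predicates of one person, and there $\{Z\}$ is stuck and not decisive.

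### 3.3 Relation to Identifiability

The **loss** of a map $h$ from individuals to $Z$ is the probability, over an example $\langle x_1,\dots,x_k,y\rangle$, that the tuple $(h(x_1),\dots,h(x_k))$ lies outside $R$ or has an observation other than $y$. Loss can be estimated from examples.

**Lemma 3.4.** *Suppose every stuck cover is trivial, and let $0<\varepsilon<1$. Any $h$ with loss below $\kappa(\varepsilon/q)^k$ meets the requirement for recovery with error $\varepsilon$.*

*Proof.* Let $\Gamma(a)=\{b\mid D_a(h=b)\ge\varepsilon/q\}$, which is non-empty. Let $\theta$ be any map with $\theta(a)\in\Gamma(a)$ for all $a$. For $z\in R$, the probability that an example has labels $z$ and is read by $h$ as $\theta(z)$ is at least $\kappa(\varepsilon/q)^k$. Hence $\theta(z)\in R$ and $\sigma(\theta(z))=\sigma(z)$.

Suppose $\theta$ is not a permutation. Some power $\theta'$ of $\theta$ is then idempotent and is not the identity. The sets $\{a,\theta'(a)\}$ form a non-trivial cover. If $z$ is an explanation in one of its boxes, then so is $\theta'(z)$. So the only value of $p$ that can be certain in $\{a,\theta'(a)\}$ is $p(\theta'(a))$. The cover is stuck, which is a contradiction.

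Every choice of $\theta$ is thus a symmetry. Two permutations cannot differ at exactly one point, so each $\Gamma(a)$ is a singleton. It follows that $D_a(h\ne\theta(a))\le\varepsilon$. ∎

**Remark.** Identifiability is strictly weaker than the absence of non-trivial stuck covers. For multiplication, disjunction and addition modulo an odd number, the map $a\mapsto\sigma(a,\dots,a)$ is injective. The loss is then at least $\kappa D_a(h=b)^k$ for all $b\ne a$, so small loss implies recovery. The obstacle in these cases is purely computational.

## 4 The Splitting Cycle

This section turns Example 3.1 into an algorithm and proves part 1 of Theorem 3.2. The algorithm maintains a partition of the individuals into **cells**, with a label set $F_t$ for each cell $t$. Each induced classifier eliminates one label from each side of a split, as in the decision graphs of [PCS99]. The work lies in obtaining its training data.

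### 4.1 Algorithm

Suppose the non-empty sets $F_t$ form a cover, and that $y,\mathbf F,i$ witness that the value $v$ of $p$ is certain in $F_t$. Choose cells $t_1,\dots,t_k$ with $F_{t_l}=F_l$ and $t_i=t$. The corresponding **filter** accepts an example if its observation is $y$ and $x_l\in t_l$ for every $l$. It then outputs $\langle x_i,v\rangle$.

A filter can err when a cell contains a few individuals whose labels lie outside its set. Such individuals must be much rarer than the accepted examples, and this is arranged by a sequence of scales.

**Notation.** Let $m(\eta)\ge1$ be a polynomial sample size that suffices for every $A_p$ at error $\eta$. The learners are stopped if they exceed their time bounds. For $0<\varepsilon<1$ put $N=2^{q-1}$, $J=qN^2$, and for $0\le j\le J$
$$\tau_0=\frac{\varepsilon}{2kN},\qquad \eta_j=\frac{\kappa\tau_j^k}{2},\qquad \tau_{j+1}=\frac{\eta_j}{4kN\,m(\eta_j)}. \tag{1}$$
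The $\tau_j$ decrease. Since $J$ is constant, their reciprocals are polynomial in $n$, $1/\varepsilon$ and $1/\kappa$.

**Algorithm 4.1 (SplitCycle).**

```
0. input        given ε, κ, the learners and access to examples
1. initialise   take {0,1}^n as the only cell and set j = J
2. cycle        repeat N times
3. guess            replace j by a random index in {0,...,j}
                    choose a random subset F_t of Z for each cell t
                    fail unless the non-empty F_t form a cover
4. test             if the cover is stuck, return the cells and sets
5. abduction        choose t, p and values v ≠ v' of p certain in F_t
                    fix a filter for v and a filter for v'
                    repeat m(η_j) times
                        pick one of the two filters by a fair coin
                        draw examples until it accepts; keep its output
                    abort if this step exceeds 4m(η_j)/η_j draws
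6. induction        run A_p with error η_j on the outputs, giving g
7. split            replace t by t ∩ {g = v} and t ∩ {g ≠ v}
8. output       fail
```

### 4.2 Correctness

**Theorem 4.2 (Progress of SplitCycle).** *For every theory, all learnable classes and every source, SplitCycle runs in polynomial time. With probability at least a positive constant depending only on $B$, it returns at most $N$ cells whose non-empty sets form a stuck cover and satisfy*
$$D_a(t)\le\tau_0\quad\text{whenever }a\notin F_t. \tag{2}$$

*Proof.* The time bound follows from (1). The **depth** of a cell is the number of splits that produced it. The following invariant will be maintained, for the current value of $j$:

> a cell $t$ of depth $d$ has $d\le q-1$, and there are at least $d$ labels $a$ with $D_a(t)\le\tau_j$.

It holds initially and survives any decrease in $j$. It implies that there are at most $N$ cells.

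**Guessing.** There are at most $qN$ numbers $D_a(t)$. So $j$ can be lowered by at most $qN$ to an index for which none of them lies in $(\tau_{j+1},\tau_j]$. Since $J=qN^2$, there is room to do this in all $N$ rounds. Call the guess correct if it takes the largest such index and sets $F_t=\{a\mid D_a(t)>\tau_j\}$. This has probability at least $(J+1)^{-1}2^{-qN}$.

A correct guess gives a cover, since each label has a cell of measure at least $1/N>\tau_0$. It also gives (2). If the cover is stuck the run has succeeded, so suppose it is not.

**Abduction.** Call an example **regular** if the label of each of its individuals belongs to the set of that individual's cell. An example is irregular with probability at most $kN\tau_{j+1}$. If a filter accepts a regular example, then the true labels form one of the explanations that define the filter. Its output is then correctly labelled.

Let $z^*$ be one of the explanations defining the filter for $v$, and let $a=z_i^*\in F_t$. An example has labels $z^*$ and is accepted with probability at least $\kappa\tau_j^k=2\eta_j$. Hence an accepted example is irregular with probability at most
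$$\frac{kN\tau_{j+1}}{2\eta_j}=\frac1{8m(\eta_j)}.$$
Let $M$ be the distribution of the output individual, given that the example is accepted and regular. Counting only examples with labels $z^*$, and using conditional independence, every set $S$ of individuals satisfies
$$M(S)\ge\kappa\tau_j^{k-1}D_a(S\cap t). \tag{3}$$
The filter for $v'$ likewise gives a label $a'\in F_t$ and a distribution $M'$. Here $a\ne a'$, because $p(a)=v$ and $p(a')=v'$.

**Induction.** Without the limit on draws, the sample is within statistical distance $1/8$ of a correctly labelled independent sample from $(M+M')/2$. The limit is exceeded with probability at most $1/8$, by Markov's inequality. So with probability at least $1/4$, the classifier $g$ is obtained and has error at most $\eta_j$ on that mixture. Then $M(g\ne v)$ and $M'(g=v)$ are at most $\kappa\tau_j^k$, and (3) gives
$$D_a(t\cap\{g\ne v\})\le\tau_j,\qquad D_{a'}(t\cap\{g=v\})\le\tau_j.$$

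**Splitting.** Both $a$ and $a'$ had measure above $\tau_j$ on $t$. So $t$ had depth at most $q-2$, and each new cell gains a label of measure at most $\tau_j$. The invariant is preserved.

Each round thus goes as described with probability bounded below by a constant. The invariant allows at most $N-1$ splits, so such a run returns within $N$ rounds. ∎

*Proof of Theorem 3.2, part 1.* After a successful run, an example is irregular with probability at most $kN\tau_0=\varepsilon/2$.

Suppose every stuck cover is decisive. Given $x_1,\dots,x_k$, predict the observation that has an explanation in the box of their cells, or anything if there is none. This is right on all regular examples. Run SplitCycle $O(\log(2/\delta))$ times, estimate the error of each resulting predictor to within $\varepsilon/4$ on fresh examples, and keep the best. Its error is at most $\varepsilon$ with probability at least $1-\delta$.

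Suppose every stuck cover is trivial. Let $h$ map a cell $t$ to the member of $F_t$, or to any label if $F_t$ is empty. A successful run gives loss at most $\varepsilon/2$, and repetition and testing give loss at most $\varepsilon$. Now use $\kappa(\varepsilon/q)^k/2$ in place of $\varepsilon$ and apply Lemma 3.4. ∎

**Remark.** The degree of the polynomial obtained from (1) is very large, with a bound doubly exponential in $q$. No claim of practical efficiency is made.

## 5 Hardness

This section proves part 2 of Theorem 3.2. Each individual will carry a public set from the stuck cover, an encrypted label and an obfuscated program. The program reveals every label to anyone who presents enough correct facts of a kind that abduction cannot certify. A supervised learner soon collects these facts.

The difficulty is that $\mathcal O$ hides only differences between equivalent circuits, whereas the program accepts many inputs built from the learner's own examples. The proof re-encodes the examples so that one short secret governs all the choices between explanations. It then shows that every accepted input reveals that secret.

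Several ideas are borrowed. Encrypted examples with a public evaluation procedure were used to separate learning models in [BZ16], and list-decodable codes in [BHMS25]. Lemma 5.3 follows the punctured programming arguments of [SW14, Wat15]. The elimination of the secret follows the idea of lockable obfuscation [GKW17, WZ17].

### 5.1 An Exclusion Code

A correct fact about an individual may rule out just one of several explanations. The code must therefore be decodable when each position only excludes one symbol, which is the channel studied by Elias [Eli88]. Here the code has exponential length, and any polynomially large set of positions above a threshold must suffice. The construction combines linearisation [AG11] with the use of an algebraic set that evades subspaces [Gur11, DL12].

**Lemma 5.1 (Exclusion Code).** *Fix $L\ge1$ and let $\Sigma=\{0,1\}^L$. There are a polynomial $T=T(\lambda)$, a deterministic polynomial-time decoder, and a function $\chi_{\rho,s}(u)\in\Sigma$, computable in polynomial time from $s,u\in\{0,1\}^\lambda$ and a seed $\rho$ of polynomial length, such that all but a negligible fraction of seeds are good in the following sense. Given $\rho$ and any $T$ pairs $\langle u_j,\beta_j\rangle$ with distinct $u_j$, the decoder outputs a list containing every $s$ such that*
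$$\chi_{\rho,s}(u_j)\ne\beta_j\quad\text{for all }j. \tag{4}$$

*Proof.* Identify $\{0,1\}^\lambda$ with the field $\mathbb K=GF(2^\lambda)$. Put $d=2\lambda+L$, $\nu=d\lambda$, $I=\nu^{2L}$ and $T=LI$. Let
$$\varphi(s)=(1,s,\dots,s^{d-1})\in\mathbb K^d=\mathbb F_2^\nu .$$
The first entry is constant, so some $\mathbf e\in\mathbb F_2^\nu$ has $\mathbf e\cdot\varphi(s)=1$ for all $s$.

**Small subspaces.** Let $V\subseteq\mathbb F_2^\nu$ be a subspace of dimension below $d$. A basis of $V$ consists of fewer than $d$ vectors of $\mathbb K^d$, so some non-zero $\mathbb K$-linear form vanishes on $V$. Applied to $\varphi(s)$, this form is a non-zero polynomial in $s$ of degree below $d$. Its roots can be found in deterministic polynomial time [Ber70]. Hence all $s$ with $\varphi(s)\in V$ can be listed.

**The code.** The seed is a uniform polynomial of degree below $I$ over $GF(2^{L\nu})$. Its value at $u$, padded with zeros, is read as $L$ vectors $\mathbf a_1(u),\dots,\mathbf a_L(u)\in\mathbb F_2^\nu$. The values at any $I$ distinct points are independent and uniform. Bit $l$ of $\chi_{\rho,s}(u)$ is $\mathbf a_l(u)\cdot\varphi(s)$.

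For a pair $\langle u,\beta\rangle$ put $\mathbf b_l=\mathbf a_l(u)+(1+\beta[l])\mathbf e$, where $\beta[l]$ is bit $l$ of $\beta$. Then
$$\chi_{\rho,s}(u)\ne\beta\iff\prod_{l=1}^L\mathbf b_l\cdot\varphi(s)=0. \tag{5}$$

**Good seeds.** Let $1\le l\le L$ and let $W$ be a subspace of the $l$-linear forms on $\mathbb F_2^\nu$. Define
$$W[u,\beta]=\{\Psi(\mathbf b_1,\dots,\mathbf b_{l-1},\,\cdot\,)\mid\Psi\in W\},$$
regarded as a subspace of $\mathbb F_2^\nu$. Call $u$ **bad** for $(l,W)$ if, for some $\beta$, this subspace has dimension at least $d$ and is orthogonal to $\mathbf b_l$.

For fixed $u$ and $\beta$, the vector $\mathbf b_l$ is uniform given its predecessors. So $u$ is bad with probability at most $2^{L-d}=2^{-2\lambda}$. The probability that some $I$ distinct points are all bad is at most $2^{\lambda I}2^{-2\lambda I}$. There are at most $L2^I$ pairs $(l,W)$. Hence, except with probability $L2^{-(\lambda-1)I}$, every pair has fewer than $I$ bad points. Assume this from now on.

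**The decoder.** Write $\mathbf b_l^j$ for the vectors of the pair $\langle u_j,\beta_j\rangle$, and let $S_L=\{1,\dots,T\}$. For $l=L,\dots,1$:

1. Compute the space $W_l$ of $l$-linear forms that vanish on $(\mathbf b_1^j,\dots,\mathbf b_l^j)$ for all $j\in S_l$.
2. Put $S_{l-1}=\{j\in S_l\mid\dim W_l[u_j,\beta_j]<d\}$.
3. For each $j\in S_{l-1}$, list all $s$ with $\varphi(s)\in W_l[u_j,\beta_j]$.

This takes polynomial time, as $L$ is constant. If $j$ is discarded in step 2 then $u_j$ is bad for $(l,W_l)$. Each stage therefore discards fewer than $I$ indices, and $S_0$ is non-empty.

Let $s$ satisfy (4). Take the least $l\ge0$ such that $\prod_{i\le l}\mathbf b_i^j\cdot\varphi(s)=0$ for all $j\in S_l$. It exists by (5), and it is not 0 because $S_0$ is non-empty. The form $\Psi(\mathbf x_1,\dots,\mathbf x_l)=\prod_i\mathbf x_i\cdot\varphi(s)$ then lies in $W_l$. By minimality, some $j\in S_{l-1}$ has $\prod_{i<l}\mathbf b_i^j\cdot\varphi(s)=1$. For this $j$ we have $\varphi(s)\in W_l[u_j,\beta_j]$, so $s$ is listed. ∎

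### 5.2 The Hard Classes

Fix a stuck cover $\mathcal F$ and a prior $\pi$ of full support. Let $\mathit{def}_p(F)$ be the certain value of $p$ in $F$ if there is one, and an arbitrary value of $p$ otherwise.

Draw $z$ from $\pi$, and draw each $F_i$ independently and uniformly from the members of $\mathcal F$ that contain $z_i$. Call $\omega=\langle\sigma(z),\mathbf F\rangle$ the **pattern**. The conditional distribution $\mu_\omega$ of $z$ given $\omega$ has support exactly $\mathit{Expl}(\omega)$. Choose a constant $L\ge1$ such that $2^L\ge q$ and every non-zero $\mu_\omega(z)$ is at least $2^{-L}$. Apply Lemma 5.1 with this $L$.

**Messages.** A **message** is a tuple $w=\langle u,i,F,\xi\rangle$ with $u\in\{0,1\}^\lambda$, $1\le i\le k+1$, $F\in\mathcal F$ and a table $\xi:\Sigma\to F$. It is **legal** if $u=0^\lambda$, or if
$$\text{for every }p,\text{ the map }p\circ\xi\text{ is non-constant or is constantly }\mathit{def}_p(F). \tag{6}$$
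Each message is coded as one string of length $\ell=\lambda+O(1)$. Let $N_0$ be the constant number of messages with a given $u$, and put $T'=N_0(T+1)$. For a legal message define
$$\Lambda_{\rho,s}(w)=\langle F,\ \xi(\chi_{\rho,s}(u))\rangle .$$
On any other argument $\Lambda_{\rho,s}$ returns $\bot$.

**Encryption.** A key $K$ specifies two independent puncturable pseudorandom functions, $G_1$ from $\ell$ to $2\ell$ bits and $G_2$ from $2\ell$ to $\ell$ bits. Put
$$\mathit{Enc}(w)=\langle G_1(w),\ G_2(G_1(w))\oplus w\rangle .$$
On $\gamma=\langle\gamma',\gamma''\rangle$, the function $\mathit{Dec}$ computes $w=G_2(\gamma')\oplus\gamma''$. It returns $w$ if $G_1(w)=\gamma'$, and $\bot$ otherwise. Thus $\mathit{Dec}(\gamma)=w$ exactly when $\gamma=\mathit{Enc}(w)$.

**The program.** For a function $\Lambda$ write $\mathit{Read}=\Lambda\circ\mathit{Dec}$. The circuit $\mathit{Gate}_{\Lambda,K}$ takes a predicate $p$, a list of $T'$ pairs $\langle\gamma_j,v_j\rangle$ and a query $\gamma$. It checks that the $\gamma_j$ are distinct, and that for every $j$
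$$\mathit{Read}(\gamma_j)=\langle F_j,a_j\rangle\quad\text{with}\quad p(a_j)=v_j\ne\mathit{def}_p(F_j). \tag{7}$$
If so it returns $\mathit{Read}(\gamma)$, and otherwise $\bot$. All circuits obfuscated below are padded to a common size. This size is a polynomial in $\lambda$ that does not depend on the number of examples.

**Targets.** A target is specified by $\rho,s,K$ and an obfuscation $P$ of $\mathit{Gate}_{\Lambda,K}$, where $\Lambda=\Lambda_{\rho,s}$. An individual is a triple $\langle P',F,\gamma\rangle$, coded at a length polynomial in $\lambda$, and $F\in\mathcal F$ is its **tag**. Define
$$c_p(P',F,\gamma)=\begin{cases}p(a)&\text{if }P'=P\text{ and }\mathit{Read}(\gamma)=\langle F,a\rangle,\\ \mathit{def}_p(F)&\text{otherwise.}\end{cases}$$
Strings that do not code a triple receive a fixed value. Let $C_p$ be the class of all these functions.

**Lemma 5.2.** *Each $C_p$ can be learnt online in polynomial time with at most $T'$ mistakes. In particular it is learnable.*

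*Proof.* Memorise past mistakes, and predict $\mathit{def}_p(F)$ on all other triples. Each mistake reveals $P$ and a pair $\langle\gamma_j,v_j\rangle$ satisfying (7). The $\gamma_j$ are distinct, since each determines its tag. After $T'$ mistakes the learner can use $P$ to evaluate $\mathit{Read}$ everywhere, and so computes $c_p$ exactly. Efficient mistake-bounded learning implies PAC learning [Lit89]. ∎

**Sources.** To draw from $D_a$, choose $F$ uniformly among the members of $\mathcal F$ containing $a$, and choose $u$ uniformly. Let $\xi$ be the first surjection from $\Sigma$ to $F$ with $\xi(\chi_{\rho,s}(u))=a$. Output $\langle P,F,\mathit{Enc}(u,1,F,\xi)\rangle$.

This message is legal. For if $p\circ\xi$ is constantly $v$, then $p$ is constantly $v$ on $F$. Some tuple of $R$ contains $a$, and it lies in a box with $F$ at that position. So $v$ is certain in $F$ and equals $\mathit{def}_p(F)$. The individual therefore has label $a$, as required.

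### 5.3 Hiding the Labels

The first step is to show that messages with the same reading are interchangeable, even in the presence of the program.

**Lemma 5.3 (Exchange).** *Let $\Lambda$ be some $\Lambda_{\rho,s}$, or the constant $\bot$. Let $w_0\ne w_1$ be messages with $\Lambda(w_0)=\Lambda(w_1)$, and let $U$ be a polynomially long list of other messages. Suppose all of these are fixed before a random $K$ is chosen. Under Assumption 2.1, the distributions*
$$\langle\mathcal O(\mathit{Gate}_{\Lambda,K}),\ \mathit{Enc}(U),\ \mathit{Enc}(w_b)\rangle\qquad(b=0,1)$$
*are indistinguishable.*

*Proof.* Write $\gamma_b=\langle\gamma_b',\gamma_b''\rangle=\mathit{Enc}(w_b)$. Make four changes to either distribution.

1. Puncture $G_1$ at $\{w_0,w_1\}$. Let $\mathit{Read}$ return the common value $\Lambda(w_0)$ on the set $\{\gamma_0,\gamma_1\}$, stored in sorted order. On other inputs it returns $\bot$ if the candidate message is $w_0$ or $w_1$, and otherwise acts as before. The circuit is equivalent to the original, so the security of $\mathcal O$ applies.
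2. Replace $\gamma_0',\gamma_1'$ by uniform strings, keeping $\gamma_b''=G_2(\gamma_b')\oplus w_b$. This is indistinguishable by the security of $G_1$.
3. Except with probability $O(2^{-\ell})$, the strings $\gamma_0',\gamma_1'$ are now distinct and differ from every value of the punctured $G_1$. In that event $\mathit{Read}$ already rejects all other inputs that begin with either string. Make this rejection explicit and puncture $G_2$ at $\{\gamma_0',\gamma_1'\}$. The circuit is again equivalent, and $\mathit{Enc}(U)$ can be computed from the punctured keys.
4. Replace $\gamma_0'',\gamma_1''$ by uniform strings. This is indistinguishable by the security of $G_2$.

The strings $\gamma_0,\gamma_1$ are now independent and uniform, and everything else depends on them only as an unordered pair. So the cases $b=0$ and $b=1$ have the same distribution. ∎

Since security is non-uniform, for each polynomial bound on the distinguisher and on $U$, one negligible bound holds for all choices of $\Lambda$ and of the messages. The lemma may therefore be applied polynomially many times.

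**Notation.** Fix $k'\le k+1$, sets $F_1^*,\dots,F_{k'}^*\in\mathcal F$ and a polynomial $m=m(\lambda)$. For $\mathbf a\in F_1^*\times\dots\times F_{k'}^*$, the distribution $\mathit{View}(\mathbf a)$ is obtained as follows. Choose a target at random. Output $m$ examples from its source, together with $k'$ independent **test** individuals, of which the $i$th is drawn from $D_{a_i}$ conditioned on having tag $F_i^*$.

**Theorem 5.4 (Hiding).** *Under Assumption 2.1, $\mathit{View}(\mathbf a)$ and $\mathit{View}(\mathbf a')$ are indistinguishable for all $\mathbf a,\mathbf a'\in F_1^*\times\dots\times F_{k'}^*$.*

*Proof.* **Tables of explanations.** For each pattern $\omega$ there is a random surjection $\psi:\Sigma\to\mathit{Expl}(\omega)$ such that $\psi(\beta)$ has distribution $\mu_\omega$ for each fixed $\beta$. To construct it, list every explanation once. Fill any remaining places, up to $2^L$ in all, by independent draws with weights proportional to $2^L\mu_\omega(z)-1$. Then permute the list uniformly.

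Let $\psi_i:\Sigma\to F_i$ be the $i$th coordinate of $\psi$. If $p\circ\psi_i$ is constantly $v$, then $v$ is certain in $F_i$, because $\psi$ is onto. As the cover is stuck, $v=\mathit{def}_p(F_i)$. So $\psi_i$ satisfies (6).

**Re-encoding the examples.** Fix $\rho$ and $s$. Generate an example by drawing its pattern $\omega$, a table $\psi$ as above and a uniform $u$, and setting $z=\psi(\chi_{\rho,s}(u))$. The pair $\langle\omega,z\rangle$ has the correct distribution. Then draw the $k$ messages as the source would for these labels and tags, using fresh random strings. This produces a true example.

Now replace the $i$th message of the example by
$$\langle u,i,F_i,\psi_i\rangle .$$
This message is legal, and like the one it replaces it has reading $\langle F_i,z_i\rangle$. Do the same in every example. Also replace the message of the $i$th test individual by $\langle0^\lambda,i,F_i^*,\xi\rangle$, where $\xi$ is constantly $a_i$. This too preserves the reading.

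Except with negligible probability, all the random strings $u$ in old and new messages are distinct and non-zero, apart from the deliberate sharing within an example. All old and new messages are then distinct. They are independent of $K$, so Lemma 5.3 justifies the replacements one at a time.

After the replacements, the observations, tags and ciphertexts are generated without using $s$. The view depends on $s$ only through $P$.

**Removing the secret.** The seed may be assumed good. Consider the following circuit, which contains $\rho$ and $K$ but has access to $s$ only through a test for equality with it.

1. Decrypt each $\gamma_j$ to $\langle u_j,i_j,F_j,\xi_j\rangle$. Return $\bot$ unless these are distinct legal messages and $v_j\ne\mathit{def}_p(F_j)$ for every $j$.
2. Select $T$ indices whose $u_j$ are distinct and non-zero. This is possible since $T'=N_0(T+1)$.
3. For each selected $j$, find $\beta_j$ with $p(\xi_j(\beta_j))\ne v_j$. This is possible by (6).
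4. Run the decoder of Lemma 5.1 on the pairs $\langle u_j,\beta_j\rangle$. If some listed string passes the equality test, use it as $s$ to evaluate $\mathit{Gate}$. Otherwise return $\bot$.

If the check in $\mathit{Gate}$ fails, both circuits return $\bot$. If it succeeds, then $p(\xi_j(\chi_{\rho,s}(u_j)))=v_j$, and so $\chi_{\rho,s}(u_j)\ne\beta_j$ for every selected $j$. The decoder then lists $s$, and both circuits return the same value. The circuits are thus equivalent.

Implement the test on a candidate $s'$ as
$$f(s')=f(s)\quad\text{and}\quad r\cdot s'=b,$$
where $r$ is uniform and $b=r\cdot s$. This is exact because $f$ is injective. By the security of $\mathcal O$, the program $P$ may be replaced by an obfuscation of the new circuit.

The view now depends on $s$ only through $\langle f(s),r,b\rangle$, so the hard-core bit $b$ may be flipped indistinguishably. After that no candidate passes the test, and the circuit always returns $\bot$. It is equivalent to $\mathit{Gate}_{\bot,K}$, and $P$ may be replaced by an obfuscation of that circuit.

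**Changing the tests.** With $\Lambda=\bot$, Lemma 5.3 allows the test messages for $\mathbf a$ to be exchanged for those for $\mathbf a'$. Reversing the earlier steps leads to $\mathit{View}(\mathbf a')$. ∎

### 5.4 Completing the Dichotomy

*Proof of Theorem 3.2, part 2.* Use the classes and sources of section 5.2, with $\kappa=\min_z\pi(z)$ and $\delta=1/4$. The classes are learnable by Lemma 5.2. A polynomial-time algorithm draws at most a polynomial number $m$ of examples.

**Recovery.** Suppose the stuck cover has a set $F$ containing labels $a\ne a'$, and that some algorithm solves recovery. Run it with $\varepsilon=1/(16|\mathcal F|)$. When it succeeds, its output $h$ has error at most $1/16$ on each of $D_a$ and $D_{a'}$ conditioned on tag $F$. Check whether $h$ agrees on two test individuals with this tag. In $\mathit{View}(a,a)$ it does so with probability at least $\frac34\cdot\frac78=\frac{21}{32}$. In $\mathit{View}(a,a')$ it does so with probability at most $\frac{11}{32}$, since symmetries are injective. This contradicts Theorem 5.4.

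**Prediction.** Suppose some box $\mathbf F$ of the stuck cover contains $z,z'\in R$ with $\sigma(z)\ne\sigma(z')$. An example has labels $z$ and tags $\mathbf F$ with probability at least $\kappa|\mathcal F|^{-k}$, and likewise for $z'$. Run a prediction algorithm with $\varepsilon=\kappa|\mathcal F|^{-k}/8$, and apply its output to $k$ test individuals with tags $\mathbf F$. The result is $\sigma(z)$ with probability at least $\frac{21}{32}$ in $\mathit{View}(z)$, and at most $\frac{11}{32}$ in $\mathit{View}(z')$. This again contradicts Theorem 5.4. ∎

When the individuals are fully independent, as in [BK98], the bound $\kappa$ can be removed.

**Corollary 5.5 (Independent Individuals).** *Let $R=Z^k$, and let the individuals be drawn independently from one arbitrary distribution with labels in $Z$. For non-empty $Z'\subseteq Z$, let $B|Z'$ be the restriction of $B$ to $Z'^k$. If every stuck cover of every $B|Z'$ is decisive, then prediction is possible for all learnable classes in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$. Under Assumption 2.1 the converse holds.*

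*Proof.* For the converse, apply part 2 of Theorem 3.2 to $B|Z'$ with the uniform prior, which makes the individuals independent and identically distributed.

For the algorithm, let $Q(\zeta)\ge1$ bound the number of examples used by part 1 on any $B|Z'$, with $\kappa=\zeta^k$, error $\varepsilon/4$ and failure probability $1/4$. Put $\zeta_0=1/(2q)$ and $\zeta_{j+1}=\varepsilon\zeta_j/(4kqQ(\zeta_j))$. For some $j\le q$, no label has probability in $(\zeta_{j+1},\zeta_j]$. Let $Z'$ be the non-empty set of labels with probability above $\zeta_j$.

An example involves a label outside $Z'$ with probability at most $\varepsilon/(4Q(\zeta_j))$. So a run for $B|Z'$ with $\kappa=\zeta_j^k$ is within statistical distance $1/4$ of a run on the distribution conditioned on $Z'$. With probability at least $1/2$ it returns a predictor of error at most $\varepsilon/2$. Try all pairs $(j,Z')$, repeat, and select on fresh examples. ∎

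## 6 Conclusion

Ray distinguished avoidable from unavoidable sources of incompleteness in hybrid learning. This paper has drawn a corresponding line for polynomial time, for fixed finite theories with conditionally independent individuals and priors bounded below. A cycle that passes only certain facts to its inductive component can refine its knowledge until it meets a stuck cover. Assuming obfuscation and injective one-way functions, there are learnable predicates for which no efficient algorithm gets past that cover.

The hard classes are artificial, and particular classes may well be learnable through a theory with a non-trivial stuck cover. Under the same assumptions, any proof that they are must use more than their PAC learnability. Three questions remain open: whether obfuscation can be replaced by a weaker assumption, how far the degree of the cycle's running time can be reduced, and what happens when the number of individuals in an example grows.
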